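# The Computational Price of Unbiased Differentially Private k-Nearest Neighbor Imputation

Claude

*Autonomous unpublished manuscript*

**Summary.** Clifton, Hanson, Merrill and Merrill release a count on $k$-nearest neighbor imputed data by adding centered noise of order $\Lambda(D)=1+L_1(D)$, where $L_1(D)$ is the largest number of imputations that one insertion or deletion can affect. We determine how closely polynomial-time mechanisms can match this guarantee. Fix $k$ and $\varepsilon$, and impute a binary response by majority vote among Hamming neighbors, with at most $n$ records and $n^{\Omega(1)}$ binary attributes. For $\sigma>0$, bias $\theta\Lambda(D)\ln n/\varepsilon$ and root mean squared error $n^{\sigma}\Lambda(D)$ can be guaranteed together in polynomial time if $\sigma+\theta/2>1$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, they cannot if $\sigma+\theta/2<1$. Under the randomized Gap Exponential Time Hypothesis, efficient unbiased mechanisms lose a power of $n$ as soon as there are $\omega(\log n)$ attributes. With $O(\log n)$ attributes they lose only a constant.

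## 1. Introduction

Survey agencies impute missing responses because dropping the nonrespondents biases their estimates. A privacy mechanism applied after imputation should therefore add little bias of its own. The Laplace mechanism (Dwork et al., 2006) adds none. However, one donor may supply nearly every imputed value, so its noise must be comparable to the size of the dataset.

Clifton et al. (2022) avoid this by using smooth sensitivity (Nissim et al., 2007). Their noise is still centered, but its scale is $1+L_1(D)$, where $L_1(D)$ counts the imputations that can be disturbed by one change to the dataset $D$ at hand.

To evaluate $L_1(D)$, one must find the most influential donor that *could be added* to $D$, including donors whose combination of attributes occurs nowhere in the data. Clifton et al. (2022, Section 6.2) found exhaustive search over these combinations too costly. They coarsened an attribute and used a bound that sufficed for their data. Their conclusion asks whether other data-dependent quantities could play the role of $L_1(D)$.

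We show that in general no other quantity, and no other design of mechanism, removes this cost. An unbiased private mechanism must be noisy on $D$ whenever an influential new donor exists. Anyone can measure the noise by running the mechanism repeatedly, and can thereby solve an NP-hard problem. Bias offers a way out, and we find the exact rate at which it can be exchanged for noise.

### 1.1. Problem Statement and Summary of Results

We consider datasets of at most $n$ records, each with $p$ binary attributes and a binary response that may be missing. A missing response is imputed by majority vote among the $k$ nearest complete records in Hamming distance. The query $q$ counts the reported and imputed responses equal to 1. Write $\Lambda(D)=1+L_1(D)$. Bias and root mean squared error (RMSE) are measured against $q(D)$, and both $k$ and $\varepsilon$ are fixed.

Suppose that $p\ge n^{\eta}$ for some fixed $\eta\in(0,1)$, and that $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Corollaries 5.3 and 6.3 give the following.

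(a) **The trade-off.** Let $\theta\ge0$ and $\sigma>0$. An efficient private mechanism with bias at most $\theta\Lambda(D)\ln n/\varepsilon$ and RMSE at most $n^\sigma\Lambda(D)$ exists if $\sigma+\theta/2>1$. None exists if $\sigma+\theta/2<1$.

(b) **Unbiased mechanisms.** An efficient unbiased private mechanism with polynomially bounded RMSE has, for infinitely many $n$, RMSE above $n^{1-\eta}$ on a dataset with $\Lambda(D)\le n^{\eta}$. On such datasets it is almost as noisy as the Laplace mechanism with global sensitivity.

(c) **Arbitrary mechanisms.** The best multiple of $\Lambda(D)$ that an efficient private mechanism can guarantee as its RMSE is $(2+o(1))\ln n/\varepsilon$. The constant 2 cannot be reduced.

The lower bounds hold even for $(\varepsilon,\delta)$-differential privacy with negligible $\delta$. The matching mechanism satisfies pure differential privacy and applies to every efficiently computable deterministic $k$-nearest neighbor scheme. Its guarantees depend only on the largest number of imputations made by an *existing* donor, which can be far below $L_1(D)$.

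We also locate where the difficulty begins. For $p=O(\log n)$, an unbiased mechanism with RMSE $O(\Lambda(D))$ runs in polynomial time (Corollary 3.4). For $p=\omega(\log n)$, under randomized Gap-ETH, efficient unbiased mechanisms lose a factor $n^{\Omega(1)}$, and all efficient mechanisms lose a factor $\Omega(\log n)$ (Theorem 5.4).

## 2. Related Work

### 2.1. Private Imputation and Bias

The closest work is Clifton et al. (2022), whose framework we adopt. Das et al. (2022) bound the growth of global sensitivity under imputation and study privately fitted imputation models. Drechsler and Bailie (2024) explain why the latter approach does not cover hot deck imputation.

Several trade-offs between bias and noise are known for mechanisms with unlimited running time (Amin et al., 2019; Kamath et al., 2023). Asi and Duchi (2020) bound the error of an unbiased private mechanism at a dataset from below by the variation of the query near that dataset. Lemma 5.1 is a truncated version of that kind of argument which tolerates bias. The trade-off in this paper is of a different nature, since it disappears when running time is unlimited.

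### 2.2. Computational Lower Bounds

Smooth sensitivity can be NP-hard to compute (Nissim et al., 2007; Karwa et al., 2014). Such results obstruct one method and leave open whether another is equally accurate.

Cryptographic lower bounds against all efficient mechanisms are known for large outputs, such as synthetic data and coresets (Dwork et al., 2009; Ullman and Vadhan, 2020; Ghazi et al., 2026). Georgiev and Hopkins (2022) use group privacy to transfer hardness from robust estimation and learning to private algorithms with very small failure probability. We also combine group privacy with a hard planted structure. Our output is a single count, and we obtain matching exponents and leading constants.

Our construction builds on Boucher et al. (2013), who rule out an approximation scheme for finding a string close to as many given strings as possible. They encode a variable by a constant block and an absent variable by a balanced block, and they enforce the encoding with many auxiliary strings. We dispense with those strings by making the balanced blocks nearly orthogonal, which permits a polynomial gap. We also use the standard encoding of independent sets by constraints (see Amaldi and Kann, 1995) and the grouping of clauses into large subsets (Chalermsook et al., 2017).

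### 2.3. Lipschitz Extensions

Replacing a query by a surrogate of low global sensitivity, often the value of a linear program, originates in private graph analysis (Blocki et al., 2013; Chen and Zhou, 2013; Kasiviswanathan et al., 2013). Raskhodnikova and Smith (2015) show how to choose among such surrogates privately. Section 6 follows this plan, with a program designed for donor rankings and a selection rule that loses no constant factor.

The black-box wrapper of Linder et al. (2025), applied to our count, already gives error $O(\log n/\varepsilon)$ times the largest donor load with high probability. It evaluates the query on $n^{O(\log n/\varepsilon)}$ subsets of the data.

## 3. Background

### 3.1. Imputed Counts

A *tuple* consists of a positive integer label, a vector of attributes in $\{\pm1\}^p$, and a response that is 0, 1 or missing. A *dataset* $D$ is a finite set of tuples. Its complete and incomplete tuples form the sets $D_c$ and $D_i$. We put $d(D,D')=|D\triangle D'|$, and call $D$ and $D'$ *neighbors* if this equals 1.

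Each incomplete tuple $x$ ranks all possible complete tuples by the Hamming distance between attribute vectors. Ties are broken by label and then lexicographically. The *donor set* $\mathrm{don}_D(x)$ consists of the first $k$ members of $D_c$, or all of $D_c$ if there are fewer. The imputed response is 1 if more than $k/2$ donors have response 1, and is 0 otherwise. The query $q(D)$ is the number of reported or imputed responses equal to 1.

**Definition 3.1.** Let $c(D,D')$ be the set of incomplete tuples that lie in exactly one of $D,D'$, or lie in both and have different donor sets. Put
$$L_1(D)=\max_{d(D,D')=1}|c(D,D')|,\qquad \Lambda(D)=1+L_1(D).$$
The *load* $\ell_D(y)$ of $y\in D_c$ is the number of $x\in D_i$ with $y\in\mathrm{don}_D(x)$. Put $\lambda(D)=\max\{1,\max_y\ell_D(y)\}$.

Deleting a most heavily loaded donor shows that $\lambda(D)\le L_1(D)$. Given a public size bound $n\ge2$, we call $D$ *admissible* if $|D|\le n$ and $|D_c|\ge k$. Admissible datasets have $\Lambda(D)\le n$.

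### 3.2. Privacy, Accuracy and Efficiency

A mechanism $\mathcal A$ receives $n$ and $p$ in unary, together with $D$, and returns a real number. It is $(\varepsilon,\delta)$-*differentially private* if
$$\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$$
for all measurable $E$ and all neighbors of size at most $n$. The case $\delta=0$ is $\varepsilon$-differential privacy. In the lower bounds, *private* means $(\varepsilon,\delta)$-differentially private for some $\delta=n^{-\omega(1)}$.

A mechanism is *efficient* if its output can be simulated to precision $2^{-b}$, with failure probability $2^{-b}$, in time polynomial in $b$ and the input length. This convention admits real-valued noise. Fixed parameters are assumed efficiently computable, and asymptotic notation may depend on them. The number of attributes $p=p(n)$ is polynomially bounded and computable in time polynomial in $n$.

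**Definition 3.2.** Put
$$\mathrm{bias}(D)=|\mathbb E\,\mathcal A(D)-q(D)|,\qquad \mathrm{rmse}(D)=\big(\mathbb E(\mathcal A(D)-q(D))^2\big)^{1/2}.$$
The mechanism is $(\theta,\sigma)$-*accurate* if, for all large $n$ and all admissible $D$,
$$\mathrm{bias}(D)\le\theta\Lambda(D)\frac{\ln n}{\varepsilon},\qquad \mathrm{rmse}(D)\le n^\sigma\Lambda(D).$$

### 3.3. Smooth Sensitivity

We first record what is possible when there is time to search the attribute space.

**Theorem 3.3.** (Clifton et al., 2022, Theorems 3.8, 4.6 and 5.1; part (b) follows Nissim et al., 2007)

(a) *Neighbors satisfy $|q(D)-q(D')|\le\Lambda(D)$. Any two datasets satisfy $L_1(D')\le(d(D,D')+1)L_1(D)$.*

(b) *Suppose that $S(D)\ge|q(D)-q(D')|$ and $S(D)\le e^{\varepsilon/6}S(D')$ for all neighbors. If $X$ has density proportional to $1/(1+x^4)$, then $q(D)+6S(D)X/\varepsilon$ is $\varepsilon$-differentially private.*

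**Corollary 3.4.** *For every fixed $\varepsilon>0$ there is an unbiased $\varepsilon$-differentially private mechanism with $\mathrm{rmse}(D)=O(\Lambda(D))$. It is efficient when $p=O(\log n)$.*

PROOF. Let $S(D)=\max_{D'}e^{-\varepsilon d(D,D')/6}\Lambda(D')$. By part (a), datasets at distance $j$ contribute at most $(j+1)e^{-\varepsilon j/6}\Lambda(D)$. Hence $\Lambda(D)\le S(D)\le(1+6/\varepsilon)\Lambda(D)$, and only distances up to a constant matter.

The triangle inequality gives the smoothness required in part (b), and $X$ has mean 0 and variance 1. Labels matter only through their relative order, so $S(D)$ can be found by examining $(2^pn)^{O(1)}$ sequences of changes. ∎

For $\varepsilon=6\ln2$, the value used in the experiments of Clifton et al. (2022), we have $S=\Lambda$ and this is exactly their counting mechanism.

### 3.4. Hard Problems

Let $\alpha(G)$ denote the independence number of a graph $G$.

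**Theorem 3.5.** (Håstad, 1999; Zuckerman, 2007) *For every $\xi\in(0,1/2)$, it is NP-hard to distinguish $N$-vertex graphs with $\alpha(G)\ge N^{1-\xi}$ from those with $\alpha(G)\le N^\xi$.*

The following assumption is used only in Theorem 5.4.

**Hypothesis 3.6.** (Randomized Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017) *There are constants $\zeta\in(0,1)$ and $B$ with the following property. Consider 3CNF formulas with $N$ clauses in which each variable occurs in at most $B$ clauses. No randomized algorithm running in time $O(2^{\zeta N})$ distinguishes, with probability $2/3$, satisfiable formulas from those in which every assignment falsifies at least $\zeta N$ clauses.*

The hypothesis is usually stated for formulas with linearly many clauses. The linear-size reduction of Papadimitriou and Yannakakis (1991) supplies the bound on occurrences.

## 4. Datasets with a Hidden Donor

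A dataset can have small loads and still leave room for a very influential new donor.

**Example 4.1.** Let $k=1$ and $p=3M$, and split the attributes into $M$ triples. Incomplete tuple $j$ is $-1$ on the first attribute of triple $j$, and complete tuple $j$ is $-1$ on that whole triple. All other attributes are $+1$. Each incomplete tuple is at distance 2 from its own donor and at distance 4 from the others, so $\lambda(D)=1$. The all-ones vector is at distance 1 from every incomplete tuple, so $L_1(D)=M$.

In this section we arrange for the best position of a new donor to encode the solution of a constraint satisfaction problem.

### 4.1. From Conjunctions to Hamming Balls

**Definition 4.2.** A *conjunction* on $m$ variables is a vector $a\in\{-1,0,1\}^m$. An assignment $v\in\{\pm1\}^m$ *violates* $a$ at position $i$ if $a_iv_i=-1$. For a list of conjunctions and an integer $1\le s\le m$, let $\mathrm{opt}_s$ be the largest number of them that a single assignment violates at fewer than $s$ positions each.

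Thus $\mathrm{opt}_1$ is the largest number that can be satisfied simultaneously.

Fix a list $a_1,\dots,a_M$ with $M\ge2$, and let $w_c$ be the number of nonzero entries of $a_c$. Put $\rho=s/(2m)$. Let $H$ be the least positive even integer such that $p_0:=mH\ge48\rho^{-4}\ln M$.

We form $x_c\in\{\pm1\}^{p_0}$ from $m$ blocks of length $H$:

- If $a_{c,i}\ne0$, every entry of block $i$ equals $a_{c,i}$.
- If $a_{c,i}=0$, block $i$ is $(u,-u)$, where $u\in\{\pm1\}^{H/2}$ is uniform and is drawn independently for each pair $(c,i)$.

For an assignment $v$, let $\hat v$ be the vector whose $i$th block is constantly $v_i$. The random blocks sum to zero, so
$$\langle\hat v,x_c\rangle=H\sum_ia_{c,i}v_i\le Hw_c,\tag{1}$$
with equality exactly when $v$ satisfies $a_c$. The next lemma shows that vectors which are not constant on blocks gain little.

**Lemma 4.3.** *With probability at least $1-1/M$, every $z\in[-1,1]^{p_0}$ satisfies*
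$$\#\{c:\langle z,x_c\rangle\ge Hw_c-1\}\le \mathrm{opt}_s+8(m/s)^2.$$

PROOF. Let $g_c$ be $x_c$ with its constant blocks replaced by zeros. For $c\ne c'$, the inner product $\langle g_c,g_{c'}\rangle$ is twice a sum of at most $p_0/2$ independent uniform signs. Hoeffding's inequality gives
$$\Pr[\langle g_c,g_{c'}\rangle>\rho^2p_0/2]\le\exp(-\rho^4p_0/16)\le M^{-3}.$$
With probability at least $1-1/M$, no pair exceeds this bound. Assume that this is so.

Fix $z$, and let $E=\{c:\langle z,g_c\rangle\ge\rho p_0\}$. As in the proof of the Johnson bound, the Cauchy–Schwarz inequality yields
$$(|E|\rho p_0)^2\le\|z\|_2^2\,\Big\|\sum_{c\in E}g_c\Big\|_2^2\le p_0\big(|E|p_0+|E|^2\rho^2p_0/2\big).$$
Hence $|E|\le2/\rho^2=8(m/s)^2$.

Let $\bar z_i$ be the mean of block $i$ of $z$. Set $v_i=1$ if $\bar z_i\ge0$, and $v_i=-1$ otherwise. Suppose that $c\notin E$ and $\langle z,x_c\rangle\ge Hw_c-1$. Since $\langle z,x_c\rangle=H\sum_ia_{c,i}\bar z_i+\langle z,g_c\rangle$ and $\rho p_0=sH/2$,
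$$\sum_{i:\,a_{c,i}\ne0}(1-a_{c,i}\bar z_i)<\frac1H+\frac s2\le s.$$
Every summand is nonnegative, and each position at which $v$ violates $a_c$ contributes at least 1. So $v$ violates $a_c$ at fewer than $s$ positions. There are at most $\mathrm{opt}_s$ such indices $c$. ∎

### 4.2. From Hamming Balls to Datasets

**Theorem 4.4.** *There are an absolute constant $C_0$ and a randomized algorithm with the following behavior. Its input is a list of $M\ge2$ conjunctions on $m$ variables, and integers $1\le s\le m$, $r\ge1$ and*
$$p\ge C_0\big(m+r+(m/s)^4\ln M\big).$$
*In time polynomial in $M$ and $p$, it outputs a dataset $D$ with $p$ attributes and at least $k$ complete tuples. With probability at least $1-1/M$, there exist a dataset $D'\supset D$ and an integer $W\ge\mathrm{opt}_1$ such that:*

(a) *$d(D,D')=r$ and $|D'|\le(k+2)rM$;*

(b) *$q(D')-q(D)\ge r(1+W)$;*

(c) *$L_1(D)$ and $L_1(D')$ are both at most $\min\{2W,\ \mathrm{opt}_s+8(m/s)^2\}$.*

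The algorithm does not need to find $D'$ or $W$.

PROOF. Draw the vectors $x_c$, and assume the conclusion of Lemma 4.3. For each $c$, let $y_c=\hat v$ for some assignment $v$ satisfying $a_c$. Define
$$W=\max_{z\in\{\pm1\}^{p_0}}\#\{c:\langle z,x_c\rangle\ge Hw_c\},$$
and let $z^*$ attain the maximum. By (1), $W\ge\mathrm{opt}_1\ge1$.

Take the smallest Sylvester–Hadamard matrix of order at least $\max\{r,4p_0+5\}$, and let $e_1,\dots,e_r$ be distinct rows. Their pairwise distances exceed $2p_0+2$. For each $j\le r$ and $c\le M$, the dataset $D$ contains:

- an incomplete tuple $x_{j,c}$ with attributes $(e_j,x_c,x_c,+1)$;
- a group of $k$ complete tuples with attributes $(e_j,y_c,y_c,-1)$ and consecutive labels, of which the first $\lfloor k/2\rfloor$ have response 1 and the rest have response 0.

The labels are $1,\dots,|D|$. This uses $O(p_0+r)$ attributes, and we pad every tuple with entries $+1$ to reach $p$. To obtain $D'$, add for each $j$ a complete tuple with attributes $(e_j,z^*,z^*,+1)$, padded in the same way, with response 1 and a new label. Part (a) is immediate.

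For $z',z''\in\{\pm1\}^{p_0}$, the Hamming distance from $(z',z'')$ to $(x_c,x_c)$ is
$$p_0-\Big\langle\frac{z'+z''}2,\,x_c\Big\rangle.\tag{2}$$
Put $R_c=p_0-Hw_c$. By (1), (2) and the separation of the $e_j$, the complete tuples of $D$ nearest to $x_{j,c}$ are at distance exactly $R_c+1$. They form a union of groups. So $\mathrm{don}_D(x_{j,c})$ is one whole group, and every imputed response in $D$ is 0.

For each $j$, there are $W$ indices $c$ for which the $j$th new tuple is within distance $R_c$ of $x_{j,c}$. It displaces the last member of the donor set, whose response is 0. The other new tuples are too far away to enter this donor set. The set now has $\lfloor k/2\rfloor+1$ responses equal to 1, so the imputed response becomes 1. Counting the new tuples themselves gives (b).

For (c), say that a complete tuple *reaches* $x_{j,c}$ if their distance is at most $R_c+1$. Inserting or deleting a complete tuple changes the donor set of $x_{j,c}$ only if that tuple is one of its donors in the larger of the two datasets. When we start from $D$ or $D'$, the larger dataset contains $D$, so the tuple must reach $x_{j,c}$. Inserting or deleting an incomplete tuple affects just one tuple. It therefore suffices to bound the number of tuples that one complete tuple can reach.

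All the tuples it reaches have the same index $j$, because $R_c+1\le p_0+1$. Let $z',z''$ be the two parts of its attribute vector that lie opposite the two copies of $x_c$. By (2), each index $c$ that it reaches satisfies
$$\Big\langle\frac{z'+z''}2,\,x_c\Big\rangle\ge Hw_c-1.$$
Lemma 4.3 bounds the number of such indices by $\mathrm{opt}_s+8(m/s)^2$. For each such index, one of $\langle z',x_c\rangle$ and $\langle z'',x_c\rangle$ is at least $Hw_c-1$. These inner products and $Hw_c$ are all even, so one of the two is at least $Hw_c$. This gives the bound $2W$. ∎

## 5. Lower Bounds for Efficient Mechanisms

### 5.1. Detecting a Hidden Donor

A large variance may come from events too rare to observe. We therefore work with a truncated second moment. For a fixed integer $A\ge1$, put $Q=n^{2A}+n$ and
$$\Phi(D)=\mathbb E\,\min\{|\mathcal A(D)-q(D)|,\,Q\}^2.$$
Clearly $\Phi(D)\le\mathrm{rmse}(D)^2$. If $\mathcal A$ is efficient, then by Chebyshev's inequality, averaging $O(Q^4)$ simulated runs estimates $\Phi(D)$ to within 1 with probability $0.99$. This takes polynomial time.

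**Lemma 5.1.** *Let $\mathcal A$ be private and let $n$ be large. Let $D\subset D'$ be admissible datasets at distance $r$. Suppose that $\mathrm{rmse}(D')\le n^A$ and that, for some $W\ge0$,*
$$q(D')-q(D)\ge\mathrm{bias}(D')+W+1.$$
*Then $\Phi(D)\ge e^{-\varepsilon r}W^2-1$.*

PROOF. Let $Y=\mathcal A(D')-q(D)$, so that $\mathbb EY\ge W+1$. We have $q(D')-q(D)\le n$, and $(u-b)_+\le u^2/b$ for $b>0$. Therefore
$$\mathbb E(Y-Q)_+\le\mathbb E\big(\mathcal A(D')-q(D')-n^{2A}\big)_+\le1.$$
It follows that $\mathbb E\min\{|Y|,Q\}\ge\mathbb E\min\{Y,Q\}\ge W$. Put $F(u)=\min\{|u-q(D)|,Q\}^2$. Jensen's inequality gives $\mathbb EF(\mathcal A(D'))\ge W^2$.

Integrating the privacy inequality over the level sets of $F$ shows that, for neighbors $D_1,D_2$ of size at most $n$,
$$\mathbb EF(\mathcal A(D_1))\ge e^{-\varepsilon}\,\mathbb EF(\mathcal A(D_2))-\delta Q^2.$$
Apply this along the $r$ deletions leading from $D'$ to $D$. The additive loss is at most $n\delta Q^2$, which is at most 1 for large $n$. ∎

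### 5.2. The Trade-off between Bias and Error

**Theorem 5.2.** *Fix $\theta,\sigma\ge0$ with $\sigma+\theta/2<1$. Fix also $\eta>0$ and an integer $A\ge1$, and let $p(n)\ge n^\eta$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient private mechanism satisfies the following for all large $n$ and all admissible $D$:*

(i) $\mathrm{bias}(D)\le\theta\Lambda(D)\ln n/\varepsilon$;

(ii) $\mathrm{rmse}(D)\le n^A$;

(iii) $\mathrm{rmse}(D)\le n^\sigma$ *whenever* $\Lambda(D)\le n^\eta$.

PROOF. Choose $0<\xi<\min\{1/4,\ \eta,\ 1-\sigma-\theta/2\}$ and an integer $t\ge5/\xi$. We use such a mechanism to solve the problem in Theorem 3.5. Let $G$ have $N$ vertices, with $N$ large.

Introduce one variable per vertex. For each ordered $t$-tuple of vertices whose entries form an independent set, with repetitions allowed, include one conjunction. It requires these vertices to be $+1$ and all their neighbors to be $-1$. The number $M$ of conjunctions lies between $N$ and $N^t$.

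Given an assignment, let $I$ be the set of vertices that are $+1$ and have all their neighbors $-1$. This set is independent, and the satisfied conjunctions are exactly those indexed by $I^t$. Every independent set arises in this way, so $\mathrm{opt}_1=\alpha(G)^t$.

Set
$$n=N^t\lceil\log_2N\rceil^2,\qquad b=\frac{\theta\ln n}{\varepsilon},\qquad r=\lceil b\rceil+2.$$
Since $p(n)\ge N^5$, Theorem 4.4 applies with $m=N$ and $s=1$. Assume that its conclusions hold. Both $D$ and $D'$ are admissible, because $(k+2)rM\le n$.

Suppose that $\alpha(G)\le N^\xi$. Then $\Lambda(D)\le1+N^{t\xi}+8N^2\le n^\eta$, and (iii) gives
$$\Phi(D)\le n^{2\sigma}.$$

Suppose instead that $\alpha(G)\ge N^{1-\xi}$. Then $W\ge N^{t(1-\xi)}\ge N^3$, and $\Lambda(D')\le1+W+8N^2$. Since $b=O(\log N)$, condition (i) gives
$$\mathrm{bias}(D')\le b(1+W)+8bN^2\le b(1+W)+W.$$
Consequently $q(D')-q(D)\ge(b+2)(1+W)\ge\mathrm{bias}(D')+W+1$. By (ii) and Lemma 5.1,
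$$\Phi(D)\ge e^{-3\varepsilon}n^{-\theta}N^{2t(1-\xi)}-1=n^{2-2\xi-\theta-o(1)}.$$

Our choice of $\xi$ gives $2-2\xi-\theta>2\sigma$. Constructing $D$ and estimating $\Phi(D)$ therefore distinguishes the two cases in polynomial time, with probability at least $0.99-1/M$. ∎

**Corollary 5.3.** *Suppose that $\mathsf{NP}\not\subseteq\mathsf{BPP}$ and that $p(n)\ge n^\eta$, where $0<\eta<1$. Let $\mathcal A$ be efficient and private.*

(a) *If $\theta,\sigma\ge0$ and $\sigma+\theta/2<1$, then $\mathcal A$ is not $(\theta,\sigma)$-accurate.*

(b) *If $\mathcal A$ is unbiased and has polynomially bounded RMSE, then for infinitely many $n$ some admissible $D$ has $\Lambda(D)\le n^\eta$ and $\mathrm{rmse}(D)>n^{1-\eta}$.*

(c) *If $0\le C<2$, then for infinitely many $n$ some admissible $D$ has $\mathrm{rmse}(D)>C\Lambda(D)\ln n/\varepsilon$.*

PROOF. For (a), decrease $\eta$ until $\sigma+\eta+\theta/2<1$. A $(\theta,\sigma)$-accurate mechanism would satisfy the conditions of Theorem 5.2 with $A=2$ and with $\sigma+\eta$ in place of $\sigma$.

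For (b), apply the theorem with $\theta=0$ and $\sigma=1-\eta$.

For (c), note that bias never exceeds RMSE. If (c) failed, $\mathcal A$ would be $(C,\sigma)$-accurate for every $\sigma>0$, contradicting (a). ∎

### 5.3. The Number of Attributes

Allowing $s>1$ in Theorem 4.4 shows that the condition $p=O(\log n)$ in Corollary 3.4 is best possible.

**Theorem 5.4.** *Assume Hypothesis 3.6. There is a constant $c_0>0$ such that, whenever $p(n)\le n$ and $p(n)/\log n\to\infty$, no efficient private mechanism is $(c_0,c_0)$-accurate.*

PROOF. Put $\mu=\zeta^2/2$ and $c_0=\mu/25$. By the entropy bound for binomial sums, we can choose $0<\kappa\le\zeta/(2B)$ so that, for all $t$,
$$\sum_{i\le\kappa t}\binom{3t}{i}\le2^{\mu t/2}.\tag{3}$$

Suppose that a $(c_0,c_0)$-accurate efficient private mechanism exists. Take a formula as in Hypothesis 3.6 with $N$ clauses, where $N$ is large, and add unused variables so that there are $m=3N$. Let $K$ be a large constant, to be chosen last, and put
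$$t=\lceil N/K\rceil,\qquad s=\lceil\kappa t\rceil.$$

Draw $2^t$ independent uniform $t$-element subsets of the clauses. For each subset, and each assignment to its variables that satisfies all its clauses, include that partial assignment as a conjunction. If some subset has no such assignment, report that the formula is unsatisfiable. Otherwise $2^t\le M\le16^t$. If the formula is satisfiable, then $\mathrm{opt}_1\ge2^t$.

Now suppose that every assignment falsifies at least $\zeta N$ clauses. Call a subset *easy* for an assignment $v$ if $v$ falsifies fewer than $\zeta t/2$ of its clauses. By Hoeffding's inequality for sampling without replacement, a random subset is easy for $v$ with probability at most $e^{-\zeta^2t/2}\le2^{-\mu t}$. By the Chernoff bound, more than $2\cdot2^{(1-\mu)t}$ of our subsets are easy for $v$ with probability at most $\exp(-2^{(1-\mu)t}/3)$. A union bound over the $2^{3N}$ assignments shows that, with probability $1-o(1)$, this happens for no $v$.

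If $v$ violates a conjunction at fewer than $s$ positions, then it falsifies fewer than $B\kappa t\le\zeta t/2$ clauses of the corresponding subset. That subset is therefore easy for $v$. By (3), each subset supplies at most $2^{\mu t/2}$ such conjunctions. Hence, with probability $1-o(1)$,
$$\mathrm{opt}_s\le2\cdot2^{(1-\mu/2)t}.\tag{4}$$

Set
$$n=2^{5t},\qquad b=\frac{c_0\ln n}{\varepsilon},\qquad r=\lceil2b\rceil+1.$$
For fixed $K$ we have $m/s=O(1)$, while $m$, $r$ and $\ln M$ are $O(\log n)$. So Theorem 4.4 applies with $p(n)$ attributes once $N$ is large, and it yields admissible datasets. Assume that its conclusions hold, and define $\Phi$ with $A=2$.

In the unsatisfiable case, (4) gives $\Lambda(D)\le3\cdot2^{(1-\mu/2)t}$. Thus
$$\Phi(D)\le9n^{2c_0}2^{(2-\mu)t}=9\cdot2^{(2-0.6\mu)t}.$$
In the satisfiable case, $\Lambda(D')\le2(1+W)$, and so
$$q(D')-q(D)\ge(2b+1)(1+W)\ge\mathrm{bias}(D')+W+1.$$
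Since $W\ge2^t$ and $\mathrm{rmse}(D')\le n^2$, Lemma 5.1 gives
$$\Phi(D)\ge e^{-2\varepsilon}n^{-2c_0}2^{2t}-1=e^{-2\varepsilon}2^{(2-0.4\mu)t}-1.$$

Estimating $\Phi(D)$ distinguishes the two cases with probability $0.99-o(1)$. For large $N$, the whole procedure takes time at most $n^a$, where $a$ depends on the mechanism but not on $K$. Choosing $K\ge10a/\zeta$ makes this $O(2^{\zeta N})$, which contradicts the hypothesis. ∎

**Remark 5.5.**

(a) For $k=1$, the lower bounds do not depend on how ties are broken. All donors in $D$ have response 0, the new donors are strictly closer to the $W$ tuples that we count, and the bound on $L_1$ allows for every tie.

(b) Hamming and Euclidean distance rank binary vectors identically, so the results hold for either. They also apply, after rescaling, to the mean of a binary response with a public denominator.

## 6. A Matching Mechanism

This section allows any deterministic $k$-nearest neighbor scheme. Each incomplete tuple has a fixed total order on the possible complete tuples, and its donors are the first $k$ that are present. We allow any query of the form
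$$q(D)=\sum_{y\in D_c}\varphi(y)+\sum_{x\in D_i}\varphi(x,\mathrm{don}_D(x)),\tag{5}$$
where $\varphi$ takes rational values in $[0,1]$. We assume that $\varphi$ and the orders can be evaluated in polynomial time. Up to scaling, (5) includes the count, mean and variance queries of Clifton et al. (2022, Section 5).

### 6.1. Limiting Donor Loads

Let $x\in D_i$, and let $S\subseteq D_c$ have $k$ elements. We say that $(x,S)$ *passes over* $y\in D_c$ if $y\notin S$ and $x$ ranks $y$ before some member of $S$. This relation does not depend on the rest of the dataset. The pair $(x,\mathrm{don}_D(x))$ passes over no tuple, and every pair $(x,S)$ passes over each member of $\mathrm{don}_D(x)\setminus S$.

For an integer $\tau\ge1$, let $V_\tau^\varphi(D)$ be the maximum of
$$\sum_{x,S}\varphi(x,S)\,\pi_{x,S}-\tau\sum_{y\in D_c}u_y$$
over $\pi_{x,S}\ge0$ and $0\le u_y\le1$, subject to
$$\sum_S\pi_{x,S}\le1,\qquad \sum_{x'}\sum_{S\ni y}\pi_{x',S}\le\tau,\qquad \sum_{S:\,(x,S)\text{ passes over }y}\pi_{x,S}\le u_y$$
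for all $x\in D_i$ and $y\in D_c$. Each donor has capacity $\tau$, and a single payment of $\tau$ allows every incomplete tuple to ignore it.

Write $V^1_\tau$ for the case $\varphi\equiv1$, and define
$$q_\tau(D)=\sum_{y\in D_c}\varphi(y)+V_\tau^\varphi(D),\qquad h_\tau(D)=\frac{|D_i|-V_\tau^1(D)}{\tau}\ge0.$$
For fixed $k$, both are computable in polynomial time.

**Lemma 6.1.**

(a) *The global sensitivity of $q_\tau$ is at most $2\tau$, and that of $h_\tau$ is at most 1.*

(b) *If $|D_c|\ge k$ and $\tau\ge\lambda(D)$, then $q_\tau(D)=q(D)$ and $h_\tau(D)=0$.*

(c) *If $|D_c|\ge k$, then $|q_{k\tau}(D)-q(D)|\le\lambda(D)\,h_\tau(D)$ for every $\tau$.*

PROOF. (a) Suppose that a complete tuple $y$ is inserted. An old solution remains feasible if we set $u_y=1$ and give weight zero to all sets containing $y$. This costs $\tau$. Conversely, a solution for the larger dataset restricts to one for the smaller by discarding $u_y$ and all sets containing $y$. By the capacity constraint, this loses at most $\tau$. So $V_\tau^\varphi$ changes by at most $\tau$.

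Inserting an incomplete tuple increases $V_\tau^\varphi$ by an amount in $[0,1]$, since its variables can be set to zero and contribute at most 1. Both sensitivity bounds follow.

(b) Put $E_\tau=\sum_y(\ell_D(y)-\tau)_+$. We claim that, for every $\tau$,
$$|q_\tau(D)-q(D)|\le E_\tau.\tag{6}$$
For the lower bound on $q_\tau$, mark $(\ell_D(y)-\tau)_+$ of the tuples served by each $y$. Give every unmarked tuple its true donor set with weight 1, and take $u=0$. This solution is feasible and loses at most $E_\tau$.

For the upper bound, every $S\ne\mathrm{don}_D(x)$ omits a true donor of $x$, and $(x,S)$ passes over that donor. So every feasible solution satisfies
$$\sum_S\varphi(x,S)\pi_{x,S}\le\varphi(x,\mathrm{don}_D(x))+\sum_{y\in\mathrm{don}_D(x)}u_y.$$
Summing over $x$ at an optimal solution gives $q_\tau(D)-q(D)\le\sum_y(\ell_D(y)-\tau)u_y\le E_\tau$. This proves (6). Part (b) follows by applying (6) to $\varphi$ and to the constant function 1.

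(c) Write $\lambda=\lambda(D)$. By (b), we may assume that $k\tau<\lambda$. Take an optimal solution for $V^1_\tau(D)$, and let $f_x=1-\sum_S\pi_{x,S}$. Then
$$h_\tau(D)=\frac1\tau\sum_xf_x+\sum_yu_y.$$
If $y\in\mathrm{don}_D(x)$, then $1\le f_x+u_y+\sum_{S\ni y}\pi_{x,S}$. Summing over the tuples served by $y$ and using its capacity constraint gives
$$(\ell_D(y)-\tau)_+\le\sum_{x:\,y\in\mathrm{don}_D(x)}f_x+\lambda u_y.$$
Now sum over $y$ to obtain
$$E_{k\tau}\le E_\tau\le k\sum_xf_x+\lambda\sum_yu_y\le\lambda h_\tau(D).$$
Inequality (6) completes the proof. ∎

### 6.2. Choosing the Load Limit

We select $\tau$ with a variant of the exponential mechanism (McSherry and Talwar, 2007). The usual analysis spends half the privacy budget on the normalizing constant, which would double the bias. We avoid this by making the weights nearly flat at the scores that dominate the normalizing constant.

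**Theorem 6.2.** *Fix $k$, $\varepsilon>0$ and $\theta\in[0,2]$. For every query of the form (5), there is an efficient $\varepsilon$-differentially private mechanism such that, for all large $n$ and all admissible $D$,*
$$\mathrm{bias}(D)\le(\theta+o(1))\,\lambda(D)\frac{\ln n}{\varepsilon},$$
$$\mathrm{rmse}(D)\le(\theta+o(1))\,\lambda(D)\frac{\ln n}{\varepsilon}+7k\sqrt{\ln n}\;n^{1-\theta/2}.$$
*The $o(1)$ terms do not depend on $D$.*

PROOF. Put $\nu=(\ln n)^{-1/2}$, and assume that $n$ is large enough that $\nu<\min\{1,\varepsilon/4\}$. For smaller $n$ the mechanism may return 0. Set
$$J=\lceil\log_2n\rceil,\qquad U=1+\frac1\nu\ln\frac{J+1}{\nu},\qquad T=U+\frac{\theta\ln n}{\varepsilon-3\nu},$$
$$\psi(s)=\nu s+(\varepsilon-4\nu)(s-U)_+.$$
Then $U=o(\ln n)$ and $\psi(T)\ge\theta\ln n$. The function $\psi$ is increasing and $(\varepsilon-3\nu)$-Lipschitz.

For $0\le j\le J$, define the score
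$$s_j(D)=\max\{0,\ h_{2^j}(D)-T,\ T-h_{2^{j-1}}(D)\},$$
omitting the second entry when $j=J$ and the third when $j=0$. The mechanism draws an index $\hat\jmath$ with probabilities proportional to $e^{-\psi(s_j(D))}$, and returns
$$q_{k2^{\hat\jmath}}(D)+\mathrm{Lap}\big(2k2^{\hat\jmath}/\nu\big).$$
It solves $O(\log n)$ linear programs of polynomial size, so it is efficient.

*Privacy.* By Lemma 6.1(a), each score has sensitivity at most 1. Every dataset has an index of score zero: take the least $j<J$ with $h_{2^j}(D)\le T$, or $j=J$ if there is none. Hence the normalizing constant $Z(D)=\sum_je^{-\psi(s_j(D))}$ is at least 1.

Let $D,D'$ be neighbors. If $s_j(D)\le U-1$, then $\psi(s_j(D'))\le\psi(s_j(D))+\nu$. The corresponding terms of $Z(D)$ therefore sum to at most $e^\nu Z(D')$. The remaining terms sum to at most $(J+1)e^{-\nu(U-1)}=\nu$. It follows that
$$Z(D)\le(e^\nu+\nu)Z(D')\le e^{2\nu}Z(D').$$
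Each weight changes by a factor of at most $e^{\varepsilon-3\nu}$, so the choice of $\hat\jmath$ is $(\varepsilon-\nu)$-differentially private. Given $\hat\jmath$, the Laplace step is $\nu$-differentially private by Lemma 6.1(a). Composition gives $\varepsilon$.

*Bias.* Let $D$ be admissible. Write $\lambda=\lambda(D)$ and $\hat s=s_{\hat\jmath}(D)$. Since $Z(D)\ge1$, for every $y\ge0$ we have
$$\Pr[\hat s>U+y]\le(J+1)e^{-\nu(U+y)}\le e^{-\nu y}.$$
Thus $(\mathbb E\hat s^2)^{1/2}\le U+\sqrt2/\nu$.

For every $j$ we have $h_{2^j}(D)\le T+s_j(D)$. For $j=J$, this holds because $h_{2^J}(D)=0$. Lemma 6.1(c) now gives
$$\Big(\mathbb E\big(q_{k2^{\hat\jmath}}(D)-q(D)\big)^2\Big)^{1/2}\le\lambda\Big(T+U+\frac{\sqrt2}{\nu}\Big)=(\theta+o(1))\,\lambda\frac{\ln n}{\varepsilon}.\tag{7}$$
The Laplace noise is centered given $\hat\jmath$, so (7) also bounds the bias.

*Noise.* If $2^j\ge2\lambda$, then $j\ge1$ and $h_{2^{j-1}}(D)=0$. Such an index has score at least $T$, so it is drawn with probability at most $e^{-\psi(T)}\le n^{-\theta}$. Since $\sum_{j\le J}4^j\le6n^2$,
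$$\mathbb E\,4^{\hat\jmath}\le4\lambda^2+6n^{2-\theta}.$$
The Laplace noise has second moment $8k^2\nu^{-2}\,\mathbb E4^{\hat\jmath}$. Its root mean square is therefore at most
$$k\sqrt{\ln n}\,\big(6\lambda+7n^{1-\theta/2}\big).$$
Adding this to (7), and absorbing the first term into the $o(1)$, proves the bound on RMSE. ∎

**Corollary 6.3.** *Consider any query of the form (5).*

(a) *If $\theta\ge0$, $\sigma>0$ and $\sigma+\theta/2>1$, there is an efficient $\varepsilon$-differentially private mechanism that is $(\theta,\sigma)$-accurate.*

(b) *There is an efficient $\varepsilon$-differentially private mechanism with $\mathrm{rmse}(D)\le(2+o(1))\lambda(D)\ln n/\varepsilon$ for all admissible $D$.*

PROOF. For (a) with $\theta>0$, choose $\theta'\in[0,2]$ with $\theta'<\theta$ and $\sigma>1-\theta'/2$. Apply Theorem 6.2 with $\theta'$, and use $1\le\lambda(D)\le\Lambda(D)$. If $\theta=0$, then $\sigma>1$, and $q(D)+\mathrm{Lap}(n/\varepsilon)$ suffices. Part (b) is Theorem 6.2 with $\theta=2$. ∎

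On the dataset of Example 4.1, with $n=2M$, the mechanism in part (b) has RMSE $O(\log n)$. Noise calibrated to $L_1(D)$ has order $n$ there.

## 7. Conclusions and Future Work

The guarantee of Clifton et al. (2022) combines zero bias with error proportional to $1+L_1(D)$. For fixed $k$ and $\varepsilon$, this guarantee is available in polynomial time with logarithmically many binary attributes. Under randomized Gap-ETH, it is unavailable with superlogarithmically many. With $n^{\Omega(1)}$ attributes, and assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, the line $\sigma+\theta/2=1$ separates the attainable compromises from the unattainable ones.

Our lower bounds concern guarantees over all datasets. They leave room for efficient unbiased mechanisms that are accurate whenever the data admit an easily found certificate that $L_1(D)$ is small, as in the experiments of Clifton et al. It would be useful to know which survey distributions have such certificates.

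Two further questions remain. We do not know whether the full trade-off already holds for every $p=\omega(\log n)$. Also, our linear programs have $O(n^{k+1})$ variables, so attaining the constant 2 in polynomial time when $k$ grows with $n$ would require another approach.
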